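\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bbm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wt}{\widetilde}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\allowdisplaybreaks

\begin{document}

\title{\bf Root-$n$ Inference in Sparse Expected Shortfall Regression: Minimax Limits and a Planted-Clique Barrier}
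\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased inference on an expected shortfall regression coefficient is known to work when the sparsity level is $o(n^{1/2}/\log p)$. We determine what happens beyond this level when there are fewer covariates than observations. We assume well-conditioned sub-Gaussian covariates, a conditional density that is positive and Lipschitz at the quantile, and four moments in the lower tail. The quantile coefficient has $s\le n^{2/3}$ nonzero entries, and $p\le n^\kappa$ for a fixed $\kappa<1$. The minimax error for one expected shortfall coefficient is then $n^{-1/2}+n^{-4/3}s^{1/3}\min(s,p^{2/3})$, up to logarithms. A polynomial-time estimator attains $n^{-1/2}+n^{-4/3}s^{1/3}p^{2/3}$, again up to logarithms. Under the $k$-part bipartite planted clique conjecture, and with $s$ and $p$ powers of $n$, no polynomial-time estimator improves this rate by a power of $n$. In particular, for $p=n^\kappa$ with $15/16<\kappa<1$, the sparsity threshold for root-$n$ inference is $n^{5/8}$. Under the conjecture, the threshold in polynomial time is $n^{5/2-2\kappa}$, whose exponent falls to $1/2$ as $\kappa$ approaches one.
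\end{abstract}

\section{Introduction}

Many questions about a health or financial outcome concern its tail, and must be answered after adjusting for a long list of covariates. For example, \citet{ZHTZ} compare the upper tails of cotinine levels across ethnic groups, using $2143$ subjects and $473$ covariates. Here the dimension is below the sample size but far above its square root. For a conditional mean, least squares gives root-$n$ inference on each coefficient in such a regime. We show that a conditional tail average behaves very differently.

The lower expected shortfall (ES) of a random variable at level $\tau$ is the average of its quantile function over $(0,\tau)$. It is not the minimizer of an expected loss \citep{G2011}, although the pair consisting of the quantile and the ES is \citep{FZ2016}. ES regression is therefore usually carried out together with a quantile regression \citep{DB2019}. In the two-step approach of \citet{B2020}, the fitted quantile enters through an orthogonal score, so that only its squared error matters. \citet{HTZ2023} prove asymptotic normality of this estimator when $p^2=o(n)$. \citet{ZHTZ} treat sparse models and obtain normality of a debiased estimator when the sparsity levels are $o(n^{1/2}/\log p)$. \citet{R2026} and \citet{W2026} extend one-step debiasing to streaming data.

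The square-root conditions have a common source. With $s$ active covariates, the squared error of the fitted quantile is about $s/n$, and it has to be smaller than $n^{-1/2}$. For linear regression with an unknown design and very large $p$, a condition of this form is necessary \citep{CG2017}. When $p<n$, one may hope to estimate the quadratic bias and remove it. Higher-order influence functions \citep{R2008,R2017,L2017,ZLZ2026} and the jackknife \citep{Lin2024} do so in other models. For the ES, the bias involves matrices weighted by an unknown conditional density. It has not been clear how far a correction can go, or at what computational cost.

We answer both questions under the following assumptions, stated fully in Section~\ref{sec:theory}. The covariates are sub-Gaussian and well conditioned. The conditional density is positive and Lipschitz at the quantile, and the lower tail has four moments. The quantile coefficient has at most $s\le n^{2/3}$ nonzero entries, and $s\le p\le n^\kappa$ for a fixed $\kappa<1$. Neither the ES coefficient nor the precision matrix has to be sparse. Define
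\begin{equation}\label{rates}
R_{\rm stat}=\frac1{n^{1/2}}+\frac{s^{1/3}\min(s,p^{2/3})}{n^{4/3}},\qquad
R_{\rm poly}=\frac1{n^{1/2}}+\frac{s^{1/3}p^{2/3}}{n^{4/3}}.
\end{equation}
Up to logarithms, $R_{\rm stat}$ is the minimax error for one ES slope, and $R_{\rm poly}$ is attained in polynomial time. When $s$ and $p$ are powers of $n$, a polynomial-time estimator that improves $R_{\rm poly}$ by a power of $n$ would refute the $k$-part bipartite planted clique conjecture of \citet{BB2020}.

Table~\ref{tab} gives the consequences for inference. In its middle row, an estimator exists with the same normal limit as least squares with a known quantile. Under the conjecture, no polynomial-time estimator is even root-$n$ consistent there. As $\kappa\uparrow1$, this region grows to cover all sparsity exponents between $1/2$ and $5/8$. In that limit, and under the conjecture, the square-root sparsity barrier is a computational one.

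\begin{table}[t]
\centering
\caption{Root-$n$ inference on one ES slope under Conditions~\ref{c1} and~\ref{c2}, for $s=\lfloor n^\nu\rfloor$ and $p=\lfloor n^\kappa\rfloor$ with $0<\nu\le\kappa<1$ and $\nu<2/3$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Region & Possible & Possible in polynomial time\\
\midrule
$\nu+2\kappa<5/2$ & yes & yes\\
$\nu+2\kappa>5/2$, $\nu<5/8$ & yes & no, under Conjecture~\ref{conj}\\
$\nu+2\kappa>5/2$, $\nu>5/8$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

The closest computational result that we know is that of \citet{XH2026}. They give evidence of a gap in the separation rates for testing linear functionals with general loadings in sparse linear regression, caused by the unknown design covariance. Our gap concerns a single coefficient, in dimensions where its least squares counterpart is easy. It arises because the quantile has to be estimated.

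Several of our tools are borrowed. Expanding an inverse matrix around a pilot and estimating each factor independently follows \citet{R2008} and \citet{L2017}; see also \citet{KV2018}. Truncating products of resolution levels along a hyperbola follows \citet{R2008,R2017}. Planted clique reductions entered sparse inference with \citet{BR2013}, and ours uses the Gaussianization, cloning and rotation steps of \citet{MW2015}, \citet{BBH2018} and \citet{BB2020}. We add two ingredients. The first is an iteration that learns the bias correction in a sparse norm while contracting in the operator norm. The second is a pair of exact quantile and ES models that share a detectable linear signal and differ only through a hidden mean-zero factor.

\section{Preliminaries}

Let $\{(Y_i,X_i)\}_{i=1}^n$ be independent copies of $(Y,X)\in\RR\times\RR^p$, where the first entry of $X$ is one. Fix $\tau\in(0,1)$. The conditional quantile and ES follow the joint model
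\begin{equation}\label{model}
\mathcal Q_\tau(Y|X)=X^\T\beta^*,\qquad \mathcal S_\tau(Y|X)=X^\T\theta^*.
\end{equation}
Write $\varepsilon=Y-X^\T\beta^*$ and $x_-=\min(x,0)$, and let $f(\cdot|X)$ be the conditional density of $\varepsilon$. The two-step method is based on
\[
Z(\beta)=(Y-X^\T\beta)_-+\tau X^\T\beta,\qquad
e=Z(\beta^*)-\tau X^\T\theta^*=\varepsilon_--E(\varepsilon_-|X).
\]
The target is $\theta_j^*$ for a given $j$. Let $\mathbf e_j$ be the $j$th coordinate vector, and put
\[
\Sigma=E(XX^\T),\qquad u=\Sigma^{-1}\mathbf e_j,\qquad \psi=(u^\T X)e,\qquad \sigma_\psi^2=E(\psi^2).
\]
If $\beta^*$ were known, regressing $Z(\beta^*)$ on $\tau X$ would estimate $\theta_j^*$ with influence function $\psi/\tau$. The quantity $\sigma_\psi^2$ equals the variance $\sigma_{\rm s}^2/\sigma_\omega^4$ in Theorem~4.3 of \citet{ZHTZ}.

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The sparse operator norm is
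\[
\|B\|_{\rm sp}=\sup_{a,v\in\cV}|a^\T Bv|,\qquad \cV=\{v\in\RR^p:\|v\|=1,\ \|v\|_0\le2s\}.
\]
Throughout, $r_0=(s\log n/n)^{1/2}$.

\section{Methodology}

\subsection{Proposed method}

The inputs are an upper bound $s$ on $\|\beta^*\|_0$ and a constant $\kappa\in(0,1)$ with $p\le n^\kappa$. Take $n$ even and set $t_0=\lceil3/(1-\kappa)\rceil$. Reserve half of the sample for evaluation. From the other half form $3t_0+3$ disjoint folds of size $\lfloor n/(6t_0+6)\rfloor$. The symbol $\PP$ denotes an average over the fold or half being used.

On the first fold, fit $\ell_1$-penalized quantile regression with penalty $C_0(\log n/n)^{1/2}$, where $C_0$ is a sufficiently large constant. Keep the $s$ coefficients largest in absolute value, and call the result $\hat\beta$. On the second fold, compute
\[
\hat\Sigma=\PP(XX^\T),\qquad \hat\theta=\tau^{-1}\hat\Sigma^{-1}\PP\{XZ(\hat\beta)\}.
\]
Let $\hat\Sigma_1,\ldots,\hat\Sigma_{t_0}$ be the Gram matrices of the next $t_0$ folds. Starting from $\hat u_0=0$, set
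\begin{equation}\label{uhat}
\hat u_t=\hat u_{t-1}+\hat\Sigma^{-1}(\mathbf e_j-\hat\Sigma_t\hat u_{t-1}),\qquad \hat u=\hat u_{t_0}.
\end{equation}
For a bandwidth $h$ and a given fold, define
\begin{align*}
\hat g&=\PP\big[X\{\one(Y\le X^\T\hat\beta)-\tau\}\big],\\
\hat H_h&=(2h)^{-1}\PP\big\{\one(|Y-X^\T\hat\beta|\le h)XX^\T\big\},\\
\hat A_h&=(2h)^{-1}\PP\big\{\one(|Y-X^\T\hat\beta|\le h,\ |\hat u^\T X|\le\log n)(\hat u^\T X)XX^\T\big\}.
\end{align*}
Let $J=\hat H_h^{-1}$, computed on the second fold with $h=n^{-(1-\kappa)/3}$. Inverses of singular matrices are taken in the Moore--Penrose sense. Two unused folds give two copies $\hat g$ and $\hat g'$. This leaves $2t_0-1$ folds, from which we compute one of the two corrections below. Write $h_k=2^{-k}$, with the convention $\hat H_{h_{-1}}=\hat A_{h_{-1}}=0$.

\medskip\noindent{\it The exhaustive correction.}
Let $L$ be the largest integer with $h_L\ge r_0^{2/3}$, and let $\eta=r_0^{2/3}\log^2n$. For a matrix $N$, and two unused folds giving $\hat H_h$ and $\hat H_h'$, define
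\begin{equation}\label{Gamma}
\hat\Gamma(N)=\sum_{k=0}^L(\hat H_{h_k}-\hat H_{h_{k-1}})N\hat H'_{h_{L-k}}.
\end{equation}
Compute $\hat O_0=\hat A_{h_L}$ on an unused fold. For $t=0,\ldots,t_0-1$, let
\begin{equation}\label{program}
B_t\in\argmin\{\|B\|:\|B-\hat O_t\|_{\rm sp}\le\eta\},
\end{equation}
where $\hat O_t=B_{t-1}-\hat\Gamma(JB_{t-1}J)$ for $t\ge1$, with two new folds each time. The correction is
\[
\hat Q_{\rm ex}=\hat g^\T M\hat g',\qquad M=\sum_{t=0}^{t_0-1}JB_tJ.
\]
The program \eqref{program} is convex, but it has one constraint for each pair of supports.

\medskip\noindent{\it The polynomial-time correction.}
Now let $L$ be the largest integer with
\[
h_L\ge\min\big[1,\max\{r_0,(p^2/(ns^2))^{1/3}\}\big].
\]
For $0\le t,t'<t_0$, put $m=t+t'+1$. On the $i$th remaining fold, let $\hat D_k^{(i)}=\hat A_{h_k}-\hat A_{h_{k-1}}$ if $i=t+1$, and $\hat D_k^{(i)}=\hat H_{h_k}-\hat H_{h_{k-1}}$ otherwise. With $c_t=(-1)^t\binom{t_0}{t+1}$, the correction is
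\begin{equation}\label{Qpoly}
\hat Q_{\rm poly}=\sum_{t,t'=0}^{t_0-1}c_tc_{t'}\sum_{\substack{k_1,\ldots,k_m\ge0\\k_1+\cdots+k_m\le L}}
\hat g^\T J\hat D_{k_1}^{(1)}J\hat D_{k_2}^{(2)}\cdots J\hat D_{k_m}^{(m)}J\hat g'.
\end{equation}
The number of terms is bounded by a power of $\log n$.

\medskip
Let $\hat Q$ be either correction, and let $\hat\psi=(\hat u^\T X)\{Z(\hat\beta)-\tau X^\T\hat\theta\}$. On the evaluation half, compute
\begin{equation}\label{half}
\hat\theta_j+\tau^{-1}\PP\hat\psi+(2\tau)^{-1}\hat Q.
\end{equation}
Exchange the two halves and average the two values of \eqref{half}. We denote the resulting estimators by $\wt\theta_j^{\rm ex}$ and $\wt\theta_j^{\rm poly}$.

\subsection{Motivations for the proposed method}

This subsection is informal and is used later only for its notation. Given the pilots, put $\delta=\hat\beta-\beta^*$, $g=E(\hat g)$, and
\[
H=E\{f(0|X)XX^\T\},\qquad A=E\{(\hat u^\T X)f(0|X)XX^\T\}.
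\]
The first two terms of \eqref{half} form a one-step estimator with leading bias $-\delta^\T A\delta/(2\tau)$. In general the vector $\delta$ cannot be estimated to smaller order than its length. However, $g\approx H\delta$, and a bounded quadratic form in $g$ can be estimated with error about $p^{1/2}/n$. It is therefore enough to find a bounded matrix $M$ with $\delta^\T HMH\delta\approx\delta^\T A\delta$.

Only about $nh$ observations inform $H$ and $A$ at bandwidth $h$. In the operator norm these matrices are estimated at the slow rate $(p/n)^{1/3}$. Since $\delta$ is sparse, accuracy in $\|\cdot\|_{\rm sp}$ should suffice, and there the rate is $(s/n)^{1/3}$. The difficulty is that accuracy in the sparse norm is not preserved by products or inverses. The iteration \eqref{program} deals with this. Each round removes the current residual up to a small sparse-norm error, and leaves a new residual with a much smaller operator norm. The final bias is about $(s/n)^{4/3}$.

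The correction \eqref{Qpoly} estimates $g^\T H^{-1}AH^{-1}g$ directly. At finest bandwidth $h$, its bias is about $hs/n$ and its additional standard deviation is about $p/(n^3h)^{1/2}$. Balancing the two gives $R_{\rm poly}$.

\subsection{Variance estimation}

Let $\hat\sigma_\psi^2=n^{-1}\sum_{i=1}^n\hat\psi_i^2$, where $\hat\psi_i$ uses the pilots from the half not containing $i$. For either estimator, the confidence interval at level $1-\alpha$ is
\begin{equation}\label{ci}
\wt\theta_j\pm\Phi^{-1}(1-\alpha/2)\frac{\hat\sigma_\psi}{\tau n^{1/2}}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We give the upper bounds first, followed by the statistical and computational lower bounds. The proofs are in Section~\ref{sec:proofs}. Fix a constant $K\ge1$.

\begin{condition}\label{c1}
Almost surely, $f(\cdot|X)$ is continuous, $K^{-1}\le f(0|X)\le K$, and $|f(t|X)-f(0|X)|\le K|t|$ for all $t$. In addition, $E(\varepsilon_-^4|X)\le K$.
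\end{condition}

\begin{condition}\label{c2}
We have $\|\beta^*\|_0\le s$ and $\lambda_{\min}(\Sigma)\ge K^{-1}$. For every unit vector $a$, $E\exp\{(a^\T X)^2/K^2\}\le2$.
\end{condition}

Let $\cP(s,p)$ be the set of laws satisfying \eqref{model} and these two conditions. For a suitable $K$, Condition~\ref{c1} follows from the conditions on the response in \citet{ZHTZ}. Condition~\ref{c2} uses sub-Gaussian covariates in place of their bounded covariates. The parameters $s$ and $p$ may depend on $n$, and all stochastic orders are uniform over $\cP(s,p)$.

\begin{theorem}\label{thm:upper}
Assume Conditions~\ref{c1} and~\ref{c2}, and $1\le s\le p\le n^\kappa$ for a fixed $\kappa\in(0,1)$. There is a constant $C$ such that both estimators satisfy
\[
\tau(\wt\theta_j-\theta_j^*)=\frac1n\sum_{i=1}^n\psi_i+O_p\big\{(\log n)^C(p^{1/2}/n+\mathcal E)\big\},
\]
where
\[
\mathcal E=(s/n)^{4/3}\ \text{ for }\wt\theta_j^{\rm ex},\qquad
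\mathcal E=(s/n)^{3/2}+s^{1/3}p^{2/3}n^{-4/3}\ \text{ for }\wt\theta_j^{\rm poly}.
\]
Moreover, $\sigma_\psi^2$ is bounded away from zero and infinity, and $\hat\sigma_\psi/\sigma_\psi\to1$ in probability. If $\mathcal E=O(n^{-1/2-c})$ for some $c>0$, then $n^{1/2}\tau(\wt\theta_j-\theta_j^*)/\hat\sigma_\psi\to\cN(0,1)$ in distribution, and the coverage of \eqref{ci} tends to $1-\alpha$ uniformly over $\cP(s,p)$.
\end{theorem}

When $s\le n^{2/3}$, we have $(s/n)^{3/2}\le n^{-1/2}$. Up to logarithms, $\wt\theta_j^{\rm poly}$ then attains $R_{\rm poly}$. The rate $R_{\rm stat}$ is attained by $\wt\theta_j^{\rm ex}$ if $s\le p^{2/3}$, and by $\wt\theta_j^{\rm poly}$ otherwise. We state the lower bounds for $j=2$; relabeling covers any other slope.

\begin{theorem}\label{thm:lower}
There is $K_0=K_0(\tau)$ such that the following holds for $K\ge K_0$. If $1\le s\le n^{2/3}$ and $\max(s,2)\le p\le n$, then
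\[
\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{P\in\cP(s,p)}P\big\{|\bar\theta-\theta_2^*|\ge R_{\rm stat}/(\log n)^{12}\big\}\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

The computational lower bound rests on the $k$-part bipartite planted clique conjecture \citep[Conjecture~2.3]{BB2020}, which we use in the following form. Algorithms may be randomized. Real arithmetic, elementary functions, and draws from the uniform and normal laws have unit cost.

\begin{conjecture}\label{conj}
Consider an $N_0\times d_0$ binary matrix whose rows are divided into $k$ known parts of equal size. Under the null hypothesis, its entries are independent fair bits. Under the alternative, one row from each part and a set of $s_0$ columns are chosen uniformly at random, and the entries in their intersection are reset to one. Suppose that $N_0,d_0\to\infty$ are polynomial in one another, $k=o(N_0^{1/2})$ and $s_0=o(d_0^{1/2})$. Then, for every polynomial-time test, the upper limit of the sum of the two error probabilities is at least one.
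\end{conjecture}

\begin{theorem}\label{thm:comp}
Assume Conjecture~\ref{conj} and $K\ge K_0$. Let $s=\lfloor n^\nu\rfloor$ and $p=\lfloor n^\kappa\rfloor$, where $0<\nu\le\kappa\le1$ and $\nu\le2/3$. For every $c>0$ and every polynomial-time estimator $\bar\theta$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP(s,p)}P\big(|\bar\theta-\theta_2^*|\ge n^{-c}R_{\rm poly}\big)\ge\frac12.
\]
\end{theorem}

Both theorems are proved on a small submodel. In it the response is bounded and $\|\theta^*\|_0\le2$. The covariate of interest is a randomized binary treatment that is uncorrelated with all other covariates. The sparsity assumptions of \citet{ZHTZ} on the ES coefficient and the projection coefficient would therefore not remove either barrier.

Comparing \eqref{rates} with $n^{-1/2}$ in the three theorems gives Table~\ref{tab}.

\begin{corollary}\label{cor}
Let $K\ge K_0$, $s=\lfloor n^\nu\rfloor$ and $p=\lfloor n^\kappa\rfloor$, where $0<\nu\le\kappa<1$ and $\nu<2/3$. Validity and consistency below are uniform over $\cP(s,p)$.
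\begin{itemize}
\item[(i)] If $\nu+2\kappa<5/2$, the interval \eqref{ci} based on $\wt\theta_2^{\rm poly}$ is asymptotically valid.
\item[(ii)] If $\nu+2\kappa>5/2$ and $\nu<5/8$, the interval \eqref{ci} based on $\wt\theta_2^{\rm ex}$ is asymptotically valid. Under Conjecture~\ref{conj}, no polynomial-time estimator is root-$n$ consistent.
\item[(iii)] If $\nu+2\kappa>5/2$ and $\nu>5/8$, no estimator is root-$n$ consistent.
\end{itemize}
\end{corollary}

The classes $\cP(s,p)$ increase with $s$, so the negative statements persist for larger $\nu$. For $15/16<\kappa<1$, the critical sparsity exponents are therefore $5/8$ and, under the conjecture, $5/2-2\kappa$.

Our last result explains the focus on $p<n$. It adapts a standard argument from sparse detection and variance estimation \citep{ITV2010,VG2018}. It shows that root-$n$ consistency is impossible when $\kappa>1$ and $\nu>1/2$.

\begin{proposition}\label{prop}
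If $K\ge K_0$ and $3\le s\le\min(n,p)$, then
\[
\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{P\in\cP(s,p)}P\bigg\{|\bar\theta-\theta_2^*|\ge\frac{\min(s,p^{1/2})}{n\log^2n}\bigg\}\ge\frac12.
\]
\end{proposition}

\section{Discussions}

The lower bounds identify what makes the problem hard. The conditional density is perturbed, mainly in a window of width $h$ around the quantile, by an even function of the sparse index $X^\T\beta^*$. This changes the quadratic bias by about $hs/n$. Detecting the perturbation resembles sparse principal component analysis with $nh$ observations and a spike of size $h$. The linear signal in the remaining data gives only weak information on the index. Up to logarithms, no test succeeds when $nh^3\ll\min(s,p^2/s^2)$. Under Conjecture~\ref{conj}, no efficient test succeeds when $nh^3$ is polynomially smaller than $p^2/s^2$.

Several questions remain open. We have not determined the logarithmic factors or the behavior on the boundaries in Table~\ref{tab}. The upper bounds do not cover $p\asymp n$, and we do not claim optimal rates for $s>n^{2/3}$. In the least favorable designs, the law of the covariates depends slightly on $\beta^*$, so the lower bounds do not apply to one fixed, known design. Finally, the estimators use many sample splits and were built to attain the rates. We have not studied their finite-sample performance.

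\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminaries}

Throughout, $n$ is large. Constants $c,C$ may depend on $(\tau,K,\kappa,C_0)$ in the upper bounds, and only on $\tau$ in the lower-bound construction. The following lemmas are proved in Section~\ref{sec:lemmas}. The first three are under the assumptions of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:pilot}
With probability tending to one, $\|\delta\|\le Cr_0$ and $\|\hat u\|\le C$. Moreover,
\[
\|\hat\theta-\theta^*\|+\|\hat u-u\|=O_p\{(p\log n/n)^{1/2}\},\qquad
(\Sigma\hat u-\mathbf e_j)^\T(\hat\theta-\theta^*)=O_p\{(p\log n)^{1/2}/n\}.
\]
\end{lemma}

In the next two lemmas, the pilots entering a statistic are held fixed, with $\|\delta\|\le Cr_0$ and $\|\hat u\|\le C$. The statistic is computed on a fold independent of those pilots.

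\begin{lemma}\label{lem:kernel}
Let $r_0\le h\le1$, $H_h=E(\hat H_h)$ and $A_h=E(\hat A_h)$.
\begin{itemize}
\item[(a)] We have $\|H\|+\|A\|\le C$ and $\|H_h-H\|+\|A_h-A\|\le Ch$. For fixed vectors $a,v$, the variances of $a^\T\hat H_hv$ and $a^\T\hat A_hv$ are at most $C\|a\|^2\|v\|^2/(nh)$.
\item[(b)] For each fixed matrix $F$, with probability at least $1-1/n$,
\[
\|(\hat H_h-H_h)F\|_{\rm sp}\le Cr_0h^{-1/2}\sup_{v\in\cV}\|Fv\|,\qquad
\|\hat A_h-A_h\|_{\rm sp}\le Cr_0h^{-1/2}\log n.
\]
\item[(c)] With probability at least $1-2/n$, $\sup_{v\in\cV}\|\hat H_hv\|\le Ch^{-1/2}$.
\item[(d)] With probability tending to one, $\|J\|\le C$ and $\|I-JH\|\le\varrho:=Cn^{-(1-\kappa)/3}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:score}
We have $\|g-H\delta\|\le Cr_0^2$, $\var(a^\T\hat g)\le C\|a\|^2/n$ for every $a$, and $E\|\hat g\|^2\le Cp\log n/n$. In addition,
\[
\big|E[(\hat u^\T X)\{Z(\hat\beta)-Z(\beta^*)\}]+\delta^\T A\delta/2\big|\le Cr_0^3.
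\]
\end{lemma}

For the lower bounds, write $d=p-2$ and $\ell=\log n$. Fix a continuous, piecewise linear, compactly supported density $b$ that equals $f_0=\min(\tau,1-\tau)/4$ on $[-3,3]$ and has $\tau$th quantile zero. Linear tails of suitable lengths give such a density.

We turn a pair $(Y,W)\in\RR\times\RR^d$ into a regression observation by the following \emph{embedding}. Draw an independent uniform sign $D$. If $D=1$, report the response $Y$ with covariates $(1,1,W^\T)^\T$. If $D=-1$, report an independent response from $b$ with covariates $(1,-1,0^\T)^\T$.

\begin{lemma}\label{lem:pair}
Let $1\le s\le\min(d,n^{2/3})$, $\mu=(s/n)^{1/2}\ell^{-4}$ and $\mu\ell^3\le h=o(1)$. There are a number $\Delta\asymp hs/(n\ell^{10})$ and an efficiently samplable triple $(Y,\xi,\zeta)$ with the following properties.
\begin{itemize}
\item[(a)] The density of $Y$ is at most $C$. We have $|\xi|\le C\mu$ and $|\zeta|\le1$, and $\zeta=0$ whenever $\xi\ne0$. Further,
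\[
E(\zeta|Y,\xi)=0,\qquad E(\zeta^2|Y,\xi)\le\varsigma(Y):=C\{h\one(|Y|\le2h)+h^2\}.
\]
\item[(b)] For an $s$-sparse unit vector $v\in\RR^d$ and $\iota\in\{0,1\}$, let $W$ be $(\xi+\iota\zeta)v$ plus independent $\cN(0,I_d)$ noise. Let $Q_{\iota,v}$ be the law of the embedding of $(Y,W)$. For $K\ge K_0(\tau)$, there is $P_{\iota,v}\in\cP(s,p)$ with $\theta_2^*=(1-\iota)\Delta$, and $\TV(P_{\iota,v}^{\otimes n},Q_{\iota,v}^{\otimes n})\to0$ uniformly in $v$.
\end{itemize}
\end{lemma}

The last lemma is a version of the rejection kernels of \citet{MW2015} and \citet{BBH2018}.

\begin{lemma}\label{lem:split}
Let $a$ be a vector with $\|a\|\le1/\ell$, and let $G_a^+=\cN(a,I)$. There is an efficiently samplable law $G_a^-$ with
\[
\TV\{\cN(0,I),(G_a^++G_a^-)/2\}\le e^{-c\ell^2}.
\]
\end{lemma}

Here ``efficiently samplable'' means samplable in polynomial time up to total variation $e^{-cn}$. Only polynomially many draws are made, so these errors are negligible.

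\subsection{Proof of Theorem~\ref{thm:upper}}

We analyze \eqref{half} for one assignment of the halves. Work on the events of Lemmas~\ref{lem:pilot} and~\ref{lem:kernel}(d), and condition on the pilots. The choice of $t_0$ gives $\varrho^{t_0}\le C/n$.

\medskip\noindent{\sc Step 1 (The quadratic bias).}
Since $E(e|X)=0$, Lemma~\ref{lem:score} gives
\[
E\hat\psi=-\tau\hat u^\T\Sigma(\hat\theta-\theta^*)-\delta^\T A\delta/2+O(r_0^3).
\]
Also $|Z(\hat\beta)-Z(\beta^*)|\le|X^\T\delta|$, so
\begin{equation}\label{psidiff}
E(\hat\psi-\psi)^2\le C(\|\hat u-u\|^2+r_0^2+\|\hat\theta-\theta^*\|^2)=O_p(p\log n/n).
\end{equation}
Chebyshev's inequality on the evaluation half and Lemma~\ref{lem:pilot} yield
\begin{equation}\label{expansion}
\tau(\hat\theta_j-\theta_j^*)+\PP\hat\psi+\frac{\hat Q}2
=\PP\psi+\frac{\hat Q-\delta^\T A\delta}2+O_p\bigg\{\frac{(p\log n)^{1/2}}n+r_0^3\bigg\}.
\end{equation}
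It remains to bound $\hat Q-\delta^\T A\delta$.

\medskip\noindent{\sc Step 2 (Products in the sparse norm).}
Take $L$ as in the exhaustive correction. We claim that for each fixed $N$, with probability $1-O(\log n/n)$,
\begin{equation}\label{product}
\|\hat\Gamma(N)-HNH\|_{\rm sp}\le C\|N\|r_0^{2/3}\log n.
\end{equation}
Write $\hat D_k=\hat H_{h_k}-\hat H_{h_{k-1}}$ and $D_k=E\hat D_k$. By Lemma~\ref{lem:kernel}(a), $\|D_k\|\le Ch_k$. Since $h_kh_{L-k}=h_L$, the bias
\[
HNH-E\hat\Gamma(N)=(H-H_{h_L})NH+\sum_{k=0}^LD_kN(H-H_{h_{L-k}})
\]
has operator norm at most $C\|N\|(L+2)h_L$. After centering, the $k$th term of \eqref{Gamma} is
\[
(\hat D_k-D_k)N\hat H'_{h_{L-k}}+D_kN(\hat H'_{h_{L-k}}-H_{h_{L-k}}).
\]
For the first part, condition on the primed fold and apply Lemma~\ref{lem:kernel}(b) and (c) with $F=N\hat H'_{h_{L-k}}$. Its sparse norm is at most $C\|N\|r_0h_k^{-1/2}h_{L-k}^{-1/2}=C\|N\|r_0h_L^{-1/2}$. Lemma~\ref{lem:kernel}(b), applied to the transpose, gives the same bound for the second part. Summing over $k$ and using $h_L\asymp r_0^{2/3}$ proves \eqref{product}.

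\medskip\noindent{\sc Step 3 (The exhaustive correction).}
Define $O_0=A$ and $O_{t+1}=B_t-HJB_tJH$. Lemma~\ref{lem:kernel}(a) and (b) give $\|\hat O_0-O_0\|_{\rm sp}\le\eta$ with probability tending to one.

Suppose that $\|\hat O_t-O_t\|_{\rm sp}\le\eta$ and $\|O_t\|\le(3\varrho)^t\|A\|$. Then $O_t$ is feasible in \eqref{program}, so
\[
\|B_t\|\le\|O_t\|,\qquad \|B_t-O_t\|_{\rm sp}\le2\eta.
\]
The identity $O_{t+1}=(I-HJ)B_t+HJB_t(I-JH)$ gives $\|O_{t+1}\|\le3\varrho\|O_t\|$. If $t+1<t_0$, the matrix $JB_tJ$ is bounded and independent of the next two folds. Thus \eqref{product} gives $\|\hat O_{t+1}-O_{t+1}\|_{\rm sp}\le\eta$ with probability tending to one.

By induction these bounds hold in all $t_0$ rounds. In particular $\|M\|\le C$. Telescoping gives
\[
A-HMH=\sum_{t=0}^{t_0-1}(O_t-B_t)+O_{t_0},\qquad\text{so}\qquad \|A-HMH\|_{\rm sp}\le2t_0\eta+C/n\le C\eta.
\]
Because $\|\delta\|_0\le2s$, Lemma~\ref{lem:score} implies $|g^\T Mg-\delta^\T A\delta|\le C(r_0^2\eta+r_0^3)$. Given $M$, the statistic $\hat Q_{\rm ex}$ has mean $g^\T Mg$ and variance at most $Cn^{-1}(E\|\hat g'\|^2+\|g\|^2)\le Cp\log n/n^2$. Hence
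\begin{equation}\label{exbound}
\hat Q_{\rm ex}-\delta^\T A\delta=O_p\{r_0^{8/3}\log^2n+(p\log n)^{1/2}/n\}.
\end{equation}

\medskip\noindent{\sc Step 4 (The polynomial-time correction).}
Take $L$ as in \eqref{Qpoly}. The symmetric matrix $\Omega=\sum_{t<t_0}c_t(JH)^tJ$ satisfies $\Omega H=I-(I-JH)^{t_0}$. Thus $\|\Omega g-\delta\|\le Cr_0^2$, and
\begin{equation}\label{words}
\sum_{t,t'}c_tc_{t'}\,g^\T(JH)^tJA(JH)^{t'}Jg=g^\T\Omega A\Omega g=\delta^\T A\delta+O(r_0^3).
\end{equation}
Fix $(t,t')$. Write the $i$th factor $H$ or $A$ in this product as $\sum_{k=0}^{L+1}D_k^{(i)}$. Here $D_k^{(i)}=E\hat D_k^{(i)}$ for $k\le L$, and $D_{L+1}^{(i)}$ is the remainder. Lemma~\ref{lem:kernel}(a) gives $\|D_k^{(i)}\|\le Ch_k$ for all $k\le L+1$. By independence of the folds, the expectation of \eqref{Qpoly} omits exactly the terms of \eqref{words} with $k_1+\cdots+k_m>L$. Each is at most $Cr_0^2h_L$ in absolute value. Therefore
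\begin{equation}\label{polybias}
|E\hat Q_{\rm poly}-\delta^\T A\delta|\le C\{r_0^3+(L+2)^{2t_0}r_0^2h_L\}.
\end{equation}

For the variance, fix one retained term. Put $V_{m+1}=J\hat g'$ and $V_i=J\hat D_{k_i}^{(i)}V_{i+1}$, so that the term is $\hat g^\T V_1$. Summing the variance bound of Lemma~\ref{lem:kernel}(a) over an orthonormal basis gives
\[
E\|V_i\|^2\le C\Big(1+\frac p{nh_{k_i}}\Big)E\|V_{i+1}\|^2,\qquad E\|V_{m+1}\|^2\le\frac{Cp\log n}n.
\]
Apply the law of total variance to the factors from left to right. At each stage after the first, the factors already averaged form a deterministic vector of norm at most $Cr_0$. Since $r_0^2\le p\log n/n$,
\begin{align*}
\var(\hat g^\T V_1)&\le\frac Cn E\|V_1\|^2+\sum_{i=1}^m\frac{Cr_0^2}{nh_{k_i}}E\|V_{i+1}\|^2+\frac{Cr_0^2}n\\
&\le\frac{Cp\log^2n}{n^2}\prod_{i=1}^m\Big(1+\frac p{nh_{k_i}}\Big)
\le\frac{Cp\log^2n}{n^2}\Big(1+\frac p{nh_L}\Big).
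\end{align*}
The last step expands the product and uses $p\le n$ and $\prod_ih_{k_i}\ge h_L$. Add the standard deviations of the terms and use \eqref{polybias}. This gives
\begin{equation}\label{polybound}
\hat Q_{\rm poly}-\delta^\T A\delta=O_p\bigg[(\log n)^C\bigg\{r_0^3+\frac{sh_L}n+\frac{p^{1/2}}n+\frac p{(n^3h_L)^{1/2}}\bigg\}\bigg].
\end{equation}
With $h_*=\{p^2/(ns^2)\}^{1/3}$, we have $\min(1,h_*)\le h_L\le2\max(r_0,h_*)$. Moreover,
\[
sh_*/n=p/(n^3h_*)^{1/2}=s^{1/3}p^{2/3}n^{-4/3}.
\]
Substituting \eqref{exbound} or \eqref{polybound} into \eqref{expansion}, and averaging over the two halves, proves the expansion.

\medskip\noindent{\sc Step 5 (Studentization).}
Given $X$, the variable $\varepsilon_-$ is zero with probability $1-\tau$. By Condition~\ref{c1}, it is below $-c$ with probability at least $\tau/2$. Thus $E(e^2|X)\ge c$ and $\sigma_\psi^2\ge c(\Sigma^{-1})_{jj}$, which is bounded away from zero. Also $E\psi^4\le C$. The Berry--Esseen theorem therefore applies uniformly, and $n^{-1}\sum_i\psi_i^2-\sigma_\psi^2=o_p(1)$. By \eqref{psidiff} and Markov's inequality, $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$. The remaining claims follow. \qed

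\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h_*=\{\min(s,p^2/s^2)/n\}^{1/3}$, so that $R_{\rm stat}=n^{-1/2}+h_*s/n$. By passing to subsequences we may treat two cases separately.

Suppose first that $h_*s/n\le n^{-1/2}$. Let $W\sim\cN(0,I_d)$ be independent of $Y$. Let $Y$ have density $b$ or $b+\varphi_2/(n^{1/2}\ell)$, where $\varphi_2$ is defined in \eqref{dual}. After embedding, both laws belong to $\cP(s,p)$ with $\beta^*=0$. Their values of $\theta_2^*$ differ by $1/(2\tau n^{1/2}\ell)$, and their chi-square divergence is $O\{1/(n\ell^2)\}$. The two-point method gives the result.

Now suppose that $h_*s/n>n^{-1/2}$. Since $s\le n^{2/3}$, we have $h_*\ge n^{1/2}/s\ge(s/n)^{1/2}$ and $p\ge n^{11/12}$. Lemma~\ref{lem:pair} applies with $h=h_*/\ell$, and gives $\Delta\asymp R_{\rm stat}/\ell^{11}$.

\medskip\noindent{\sc Step 1 (Replacing the linear signal by a set).}
For $\iota\in\{0,1\}$, define an experiment $\mathbb S_\iota$ as follows.
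\begin{itemize}
\item[(i)] Draw a uniform $s$-subset $S$ of $\{1,\ldots,d\}$ and put $v=s^{-1/2}\mathbf 1_S$. Form $U\supseteq S$ by adding each other index independently with probability $1/2$.
\item[(ii)] Draw $n$ independent triples $(Y_i,\xi_i,\zeta_i)$. Put $\mathcal I=\{i:\xi_i=0\}$ and $a=s^{-1/2}(\xi_i)_{i\notin\mathcal I}$.
\item[(iii)] In the matrix with rows $W_i^\T$, $i\notin\mathcal I$, draw the columns independently. Use $G_a^+$ for columns in $U$ and $G_a^-$ for the others.
\item[(iv)] For $i\in\mathcal I$, let $W_i$ be $\iota\zeta_iv$ plus independent $\cN(0,I_d)$ noise. Embed all $n$ pairs $(Y_i,W_i)$.
\end{itemize}
Here $\|a\|\le C\mu(n/s)^{1/2}\le1/\ell$, so Lemma~\ref{lem:split} applies. Condition on $S$ and the triples, and average over $U$. The columns in (iii) are then independent, with law $\cN(a,I)$ on $S$ and $(G_a^++G_a^-)/2$ off $S$. By Lemmas~\ref{lem:pair} and~\ref{lem:split}, the law of the output satisfies
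\begin{equation}\label{aux}
\TV(\mathbb S_\iota,E_vP_{\iota,v}^{\otimes n})\le de^{-c\ell^2}+o(1)=o(1).
\end{equation}
Given $U$, the set $S$ is a uniform $s$-subset of $U$. Step (iii) depends on $S$ only through $U$.

\medskip\noindent{\sc Step 2 (Second moment).}
Reveal $U$ and all $(Y_i,\xi_i)$. The rows in (iii) are then independent of those in (iv), and have the same law in both experiments. We may discard them. Put $V=\sum_{i=1}^n\varsigma(Y_i)^2$. Lemma~\ref{lem:pair}(a) gives $EV\le Cnh^3$. Hence, with probability tending to one,
\[
V\le\min(s,p^2/s^2)/\ell,\qquad |U|\ge p/3.
\]
Let $(S',\zeta')$ be a conditionally independent copy of $(S,\zeta)$, and let $T=|S\cap S'|$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and the fact that each $\zeta_i$ has conditional mean zero. The conditional chi-square divergence satisfies
\[
1+\chi^2=E_{S,S'}\prod_{i\in\mathcal I}E_{\zeta_i,\zeta_i'}\exp(\zeta_i\zeta_i'T/s)\le E\exp(VT^2/s^2).
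\]
A union bound gives $P(T\ge k)\le\binom sk(3s/p)^k$. This is at most $\exp(-2k)$ when $k\ge k_*:=3\exp(3)s^2/p$. Since $T\le s$,
\[
\chi^2\le\exp(Vk_*^2/s^2)-1+\sum_{k\ge1}\exp(-2k)\{\exp(Vk/s)-1\}=O(1/\ell).
\]
Thus $\TV(\mathbb S_0,\mathbb S_1)\to0$. By \eqref{aux}, the two mixtures with $\theta_2^*=\Delta$ and $\theta_2^*=0$ are asymptotically indistinguishable. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}

If $\nu+2\kappa\le5/2$, then $R_{\rm poly}\le2n^{-1/2}$ and Theorem~\ref{thm:lower} suffices. Assume $\nu+2\kappa>5/2$. Then $\nu>1/2$ and $\kappa-\nu>1/4$. For a small constant $\gamma\in(0,c/3)$, set
\begin{gather*}
h=n^{-2\gamma}\{p^2/(ns^2)\}^{1/3},\qquad k=\lceil(nh)^{1/2}\rceil,\qquad r=\lceil kn^\gamma\rceil,\qquad N_0=kr,\\
s_0=\lfloor p/(4sn^\gamma)\rfloor,\qquad d_0=\lfloor s_0^2n^\gamma\rfloor,\qquad m=\lfloor s/s_0\rfloor,\qquad s'=ms_0.
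\end{gather*}
The sizes $(N_0,d_0,k,s_0)$ satisfy the requirements of Conjecture~\ref{conj}. Also $s/2\le s'\le s$ and $md_0\le p/4$. For small $\gamma$, we have $h\to0$ and $h\ge n^{1/2}/s\ge(s/n)^{1/2}$.

Use Lemma~\ref{lem:pair} and the experiments $\mathbb S_\iota$ with this $h$, and with $s'$ in place of $s$. The bound \eqref{aux} still holds, and $\Delta\asymp n^{-2\gamma}R_{\rm poly}/\ell^{10}$. We construct a polynomial-time map that sends the null matrix to $\mathbb S_0$ and the planted matrix to $\mathbb S_1$, up to total variation $o(1)$.

\medskip\noindent{\sc Step 1 (The shared part).}
Draw $U$ from its marginal law and draw the pairs $(Y_i,\xi_i)$. Generate the rows $W_i$, $i\notin\mathcal I$, by rule (iii). This does not use the input matrix. It remains to generate the rows in $\mathcal I$.

\medskip\noindent{\sc Step 2 (From bits to Gaussians).}
Replace each one in the input by a draw from $G_{1/\ell}^+$, and each zero by a draw from $G_{1/\ell}^-$. Let $E_g$ be the $r\times d_0$ block belonging to the $g$th part of the rows. By Lemma~\ref{lem:split}, up to total variation $o(1)$,
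\[
E_g=\iota\ell^{-1}\mathbf e_{i_g}\mathbf 1_{S_0}^\T+\text{standard Gaussian noise},\qquad g=1,\ldots,k.
\]
Here $\iota$ indicates the planted hypothesis, $i_g$ is the planted row, and $S_0$ is the planted column set.

\medskip\noindent{\sc Step 3 (Creating the hidden factor).}
Split $\{1,\ldots,n\}$ into $k$ fixed groups of size at most $\lceil n/k\rceil$, and let $\mathcal I_g$ be the part of $\mathcal I$ in group $g$. Draw an $|\mathcal I_g|\times r$ matrix $\Xi_g$ with independent entries. The entries in row $i$ follow the law of $\zeta$ given $(Y,\xi)=(Y_i,0)$.

We have $\varsigma\le Ch$ and $E\varsigma(Y)\le Ch^2$. By Chernoff's inequality, with probability tending to one, all row sums and column sums of the entrywise variances of every $\Xi_g$ are at most
\[
\bar v:=C(rh+nh^2/k+\ell)\le Cn^\gamma(nh^3)^{1/2}\le Cn^{-\gamma}s_0.
\]
The entries are centered and bounded by one. The rectangular matrix Bernstein inequality \citep[Theorem~1.6]{T2012} then gives
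\[
P(\|\Xi_g\|>x)\le(n+r)\exp\{-x^2/(2\bar v+2x/3)\}.
\]
Take $x=s_0^{1/2}/\ell$. Then $\max_g\|\Xi_g\|\le x$ with probability tending to one; otherwise return an arbitrary output.

To each column of $x^{-1}\Xi_gE_g$, add an independent $\cN(0,I-x^{-2}\Xi_g\Xi_g^\T)$ vector. Given $\Xi_g$ and the planted positions, the result is
\[
\iota s_0^{-1/2}(\Xi_g\mathbf e_{i_g})\mathbf 1_{S_0}^\T+\text{standard Gaussian noise}.
\]
The matrix $\Xi_g$ was drawn independently of $i_g$. Its selected column therefore consists of independent draws of the variables $\zeta_i$. Up to total variation $o(1)$, we have produced the rows $\iota\zeta_is_0^{-1/2}\mathbf 1_{S_0}+\cN(0,I_{d_0})$ for $i\in\mathcal I$.

\medskip\noindent{\sc Step 4 (Enlarging the support).}
Replace each entry $y$ by an independent draw from $\cN(m^{-1/2}y\mathbf 1_m,I_m-\mathbf 1_m\mathbf 1_m^\T/m)$. The noise remains standard Gaussian. There are now $md_0$ columns, and $s'$ of them have mean $\iota\zeta_i/(s')^{1/2}$ in row $i$.

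With probability tending to one, $|U|\ge p/3\ge md_0$. Place the columns in $U$ by a uniformly random injection, and fill all other columns with standard Gaussian noise. The planted columns form a uniform $s'$-subset of $U$, independently of the $\zeta_i$. These rows therefore follow rule (iv). Embedding the $n$ pairs completes the map.

\medskip
Suppose that a polynomial-time estimator violates the theorem. For some $c'>0$ and all large $n$, its error is then below $n^{-c}R_{\rm poly}\le\Delta/2$ with probability at least $1/2+c'$, throughout $\cP(s,p)$. Apply it to the output of the map, and declare the input planted if $\bar\theta<\Delta/2$. By \eqref{aux}, the two error probabilities sum to at most $1-2c'+o(1)$. This contradicts Conjecture~\ref{conj}. \qed

\subsection{Proof of Proposition~\ref{prop}}

Use the embedding with the standard normal density in place of $b$, and let $W\sim\cN(0,I_d)$. Under the null, $Y\sim\cN(0,1)$ is independent of $W$, so $\theta_2^*=0$. Put $k=\min(s-2,\lfloor d^{1/2}\rfloor)$ and $\mu^2=k/(n\ell)$. Under the alternative, $Y|W\sim\cN(\mu v^\T W,1-\mu^2)$, where $v=k^{-1/2}\mathbf 1_S$ for a uniform $k$-subset $S$.

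These laws belong to $\cP(s,p)$, after enlarging $K_0$ if necessary. Under the alternative, $\theta_2^*\asymp1-(1-\mu^2)^{1/2}\asymp\mu^2$. With $T=|S\cap S'|$, Gaussian integration gives
\[
1+\chi^2=E(1-\mu^2T/k)^{-n}\le E\exp(2T/\ell)\le\exp[(k^2/d)\{\exp(2/\ell)-1\}]\to1.
\]
The last inequality uses $E\binom Ti\le(k^2/d)^i/i!$. The claim follows as in the proof of Theorem~\ref{thm:lower}. \qed

\section{Proof of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:pilot}}

We use the following consequence of Proposition~4.1 in \citet{ZHTZ}. Suppose that $\|X\|_\infty\le b_X$, that $\Sigma$ has eigenvalues bounded away from zero and infinity, and that linear forms in $X$ have bounded kurtosis. Suppose also that the density assumptions in Condition~\ref{c1} hold. For a sample of size $m$ and a penalty $\lambda\ge C\{(x/m)^{1/2}+b_Xx/m\}$, the penalized quantile estimator has Euclidean error at most $Cs^{1/2}\lambda$. This holds with probability at least $1-4pe^{-x}$, provided that $s^{1/2}\lambda\le c$.

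Apply this with $x=3\log n$ to the law conditioned on $\|X\|_\infty\le\log n$. The conditioning leaves the law of $Y|X$ unchanged. It changes $\Sigma$, and the law of the whole sample, by $o(1)$, and keeps the fourth moments bounded. Retaining the $s$ largest entries gives a best $s$-sparse approximation, so it at most doubles the error. Hence $\|\delta\|\le Cr_0$ with probability tending to one.

Each sample Gram matrix is within $O_p\{(p/n)^{1/2}\}$ of $\Sigma$ in operator norm \citep[Theorem~4.7.1]{V2018}. We have
\[
\tau(\hat\theta-\theta^*)=\hat\Sigma^{-1}\PP\big[X\{e+Z(\hat\beta)-Z(\beta^*)\}\big].
\]
Given $\hat\beta$, the average has mean of norm at most $Cr_0$ and total variance at most $Cp/n$. This proves the bound for $\hat\theta$.

Put $\Pi=I-\hat\Sigma^{-1}\Sigma$, so that $\|\Pi\|=O_p\{(p/n)^{1/2}\}$. Iterating \eqref{uhat} gives
\[
\hat u_t-u=-\Pi^tu-\sum_{i=1}^t\Pi^{t-i}\hat\Sigma^{-1}(\hat\Sigma_i-\Sigma)\hat u_{i-1}.
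\]
By induction, $\|\hat u_t-u\|=O_p\{(p/n)^{1/2}\}$ for $1\le t\le t_0$. Now take $t=t_0$ and form the inner product with $a=\Sigma(\hat\theta-\theta^*)$. The first term is $O_p(\|a\|/n)$. The vector $a$ and the matrices $\Pi,\hat\Sigma$ depend only on the first two folds. Given the earlier folds, each summand thus has mean zero and variance at most $C\|a\|^2\|\Pi^{t_0-i}\hat\Sigma^{-1}\|^2\|\hat u_{i-1}\|^2/n$. Therefore $a^\T(\hat u-u)=O_p(\|a\|n^{-1/2})$, which is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Condition~\ref{c1} implies
\begin{equation}\label{window}
\big|(2h)^{-1}P(|Y-X^\T\hat\beta|\le h\,|\,X)-f(0|X)\big|\le K(h+|X^\T\delta|).
\end{equation}
Part (a) follows from \eqref{window}, H\"older's inequality and the sub-Gaussian moment bounds. The truncation of $\hat u^\T X$ contributes at most $C\exp(-c\log^2n)\le Ch$ to the bias.

For unit vectors $a,v$, let $\Upsilon=(2h)^{-1}\one(|Y-X^\T\hat\beta|\le h)(a^\T X)(v^\T X)$. The same inequalities give $E|\Upsilon|^k\le k!C^kh^{1-k}$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
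\begin{equation}\label{bern}
|a^\T(\hat H_h-H_h)v|\le C\big[\{x/(nh)\}^{1/2}+x/(nh)\big].
\end{equation}
For $\hat A_h$ the bound holds with an extra factor $\log n$.

Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $\min(2s,p)$. These nets have at most $(9p)^{2s}$ points in total. The sparse norm of a matrix is at most twice the maximum of its bilinear form over pairs of net points. Apply \eqref{bern}, by homogeneity, to the pairs $(a,Fv)$ with $x=Cs\log n$. Since $r_0^2/h\le1$, a union bound proves (b).

The matrix $\hat H_h$ is positive semidefinite and is dominated by $(2h)^{-1}\PP(XX^\T)$. Thus $\|\hat H_h\|\le C/h$ with probability at least $1-1/n$. By (a) and (b), $\|\hat H_h\|_{\rm sp}\le C$ with the same probability. Part (c) follows from $\|\hat H_hv\|^2\le\|\hat H_h\|\,v^\T\hat H_hv$.

For (d), take $h=n^{-(1-\kappa)/3}$, which exceeds $r_0$. Apply \eqref{bern} to a net of the whole sphere with $x=Cn^\kappa$. Together with (a), this gives $\|\hat H_h-H\|\le Ch$ with probability tending to one. Finally, $\lambda_{\min}(H)\ge K^{-2}$. \qed

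\subsection{Proof of Lemma~\ref{lem:score}}

Let $F(\cdot|X)$ be the conditional distribution function of $\varepsilon$. Condition~\ref{c1} gives $|F(t|X)-\tau-f(0|X)t|\le Kt^2/2$. Insert this bound into the identities
\[
g=E[X\{F(X^\T\delta|X)-\tau\}],\qquad
E\{Z(\hat\beta)-Z(\beta^*)|X\}=-\int_0^{X^\T\delta}\{F(t|X)-\tau\}\,{\rm d}t.
\]
H\"older's inequality gives the first and last claims. The variance bound follows from $|\one(\cdot)-\tau|\le1$. It implies $E\|\hat g\|^2\le C(r_0^2+p/n)$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

\noindent{\sc Step 1 (Moving the quantile while fixing the ES).}
For a compactly supported function $a$ on $\RR$, define
\[
\mathsf M(a)=\int a(y)\,{\rm d}y,\quad \mathsf Q(a)=\int\{\tau-\one(y\le0)\}a(y)\,{\rm d}y,\quad \mathsf G(a)=-\int y_-a(y)\,{\rm d}y.
\]
The three weight functions are linearly independent on $\{1\le|y|\le3\}$. We can therefore fix continuous, piecewise linear functions $\varphi_1,\varphi_2$, supported on this set, with
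\begin{equation}\label{dual}
(\mathsf M,\mathsf Q,\mathsf G)(\varphi_1)=(0,1,0),\qquad(\mathsf M,\mathsf Q,\mathsf G)(\varphi_2)=(0,0,1).
\end{equation}
They satisfy $|\varphi_1|+|\varphi_2|\le Cb$. Set
\[
\cK_a(y,q)=a(y)+a(0)\{q\varphi_1(y)+q^2\varphi_2(y)/2\}.
\]
Suppose that $a$ is constant on $[-h,h]$, $\mathsf Q(a)=0$ and $|q|\le h$. Splitting the integrals at zero gives
\begin{equation}\label{exact}
\int\cK_a(y,q)\,{\rm d}y=\mathsf M(a),\quad
\int_{-\infty}^q\cK_a(y,q)\,{\rm d}y=\tau\mathsf M(a),\quad
\int_{-\infty}^qy\cK_a(y,q)\,{\rm d}y=-\mathsf G(a).
\end{equation}
When it is nonnegative, the normalized function $\cK_a(\cdot,q)$ thus has $\tau$th quantile $q$ and ES $-\mathsf G(a)/\{\tau\mathsf M(a)\}$.

Let $\chi_h(y)=\min\{1,\max(2-|y|/h,0)\}$, and define
\[
w=h\big[\chi_h+C_1hb-\mathsf Q(\chi_h)\varphi_1-\{\mathsf G(\chi_h)-\mathsf G(b)\mathsf M(\chi_h)\}\varphi_2\big].
\]
Then $\mathsf Q(w)=0$ and $\mathsf G(w)=\mathsf G(b)\mathsf M(w)$. The function $w$ is $C$-Lipschitz and constant on $[-h,h]$, with $w(0)\asymp h$. The coefficients of $\varphi_1$ and $\varphi_2$ inside the brackets are $O(h)$. For a sufficiently large constant $C_1$, therefore,
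\begin{equation}\label{wbound}
h^2b(y)\le w(y)\le C\{h\one(|y|\le2h)+h^2\}b(y).
\end{equation}

\medskip\noindent{\sc Step 2 (The two exact models).}
Put
\begin{gather*}
t=1/\ell,\qquad\omega=t^2/(1+t^2),\qquad\Lambda(z)=(1+t^2)^{-1/2}\exp(\omega z^2/2),\\
\rho=w(0)t^2/f_0\asymp h/\ell^2,\qquad b_0=b-f_0\rho(1+\rho)\mu^2\varphi_2/2.
\end{gather*}
With a constant $C_2$ to be chosen in Step 3, define
\begin{align*}
p_0(y,z)&=\{1+C_2^2\mu^2(z^2-1)/8\}\,\cK_{b_0}\big(y,(1+\rho)\mu z\big),\\
p_1(y,z)&=\{1+C_2^2\mu^2(z^2-1)/4\}\,\cK_{b-w}(y,\mu z)+\Lambda(z)\cK_w(y,\mu z).
\end{align*}
On $|z|\le\ell$, we have $(1+\rho)\mu|z|\le h$ and $\Lambda(z)\le2$. There, $p_\iota(y,z)=\{1+o(1)\}b(y)$ uniformly, and $p_\iota$ is $C$-Lipschitz in $y$.

Let $\phi_d$ be the standard normal density on $\RR^d$. Give $(Y,W)$ the density proportional to
\begin{equation}\label{Pdens}
p_\iota(y,v^\T x)\phi_d(x)\one(|v^\T x|\le\ell),
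\end{equation}
and let $P_{\iota,v}$ be the law of its embedding. Without the indicator, \eqref{Pdens} integrates to one. Its normalizing constant is thus $1+O(e^{-c\ell^2})$.

By \eqref{exact}, the conditional quantile of $Y$ given $W$ is $(1+\rho)\mu v^\T W$ when $\iota=0$, and $\mu v^\T W$ when $\iota=1$. The functions $w$ and $b-w$ both have ratio $\mathsf G/\mathsf M$ equal to $\mathsf G(b)$. Hence the conditional ES is $-\mathsf G(b)/\tau$ when $\iota=1$, which is also the ES in the group $D=-1$. When $\iota=0$, it is larger by $f_0\rho(1+\rho)\mu^2/(2\tau)$. Model \eqref{model} therefore holds with $\|\beta^*\|_0\le s$, $\|\theta^*\|_0\le2$, and
\[
\theta_2^*=(1-\iota)\Delta,\qquad\Delta=f_0\rho(1+\rho)\mu^2/(4\tau)\asymp hs/(n\ell^{10}).
\]

The response is bounded, and its conditional density is $C$-Lipschitz and equals $f_0+o(1)$ at the quantile. So Condition~\ref{c1} holds. The density of $W$ is even and at most $2\phi_d$. Also $E(WW^\T)=I+\{E(v^\T W)^2-1\}vv^\T$, where $E(v^\T W)^2\to1$. Thus $\Sigma={\rm diag}\{1,1,E(WW^\T)/2\}$, and Condition~\ref{c2} holds.

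\medskip\noindent{\sc Step 3 (Gaussian location mixtures).}
If $W$ is $xv$ plus standard Gaussian noise, its density relative to $\phi_d$ is $\exp(xz-x^2/2)$, where $z=v^\T W$. We seek nonnegative measures $\pi_\iota(y,\cdot)$ for which
\[
q_\iota(y,z):=\int\exp(xz-x^2/2)\,\pi_\iota(y,{\rm d}x)
\]
is close to $p_\iota(y,z)$.

The function $p_0$ and the first term of $p_1$ have the form $\{1+\lambda C_2^2\mu^2(z^2-1)/2\}\cK_a(y,\mu'z)$. The respective parameters $(\lambda,a,\mu')$ are $(1/4,b_0,(1+\rho)\mu)$ and $(1/2,b-w,\mu)$. On $|z|\le\ell$, this expression equals $m_0+m_1z+m_2(z^2-1)/2+O(\mu^3\ell^3b)$, where
\[
m_0=a+a(0)\mu'^2\varphi_2/2,\qquad m_1=a(0)\mu'\varphi_1,\qquad m_2=a(0)\mu'^2\varphi_2+\lambda C_2^2\mu^2a.
\]
Take the measure on $\{0,\pm C_2\mu\}$ whose moments of orders $0,1,2$ are $m_0,m_1,m_2$. Its masses are
\begin{equation}\label{atoms}
\{\lambda/2+O(1/C_2)+o(1)\}b(y)\ \text{ at }\pm C_2\mu,\qquad
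\{1-\lambda+O(1/C_2)+o(1)\}b(y)\ \text{ at }0.
\end{equation}
Fix $C_2$ so large that the error terms inside the braces are below $1/100$ for large $n$. For $|x|\le C_2\mu$ and $|z|\le\ell$,
\[
\exp(xz-x^2/2)=1+xz+x^2(z^2-1)/2+O(\mu^3\ell^3).
\]
The three-point measure therefore reproduces the expression up to $O(\mu^3\ell^3b)$. This defines $\pi_0$ and the discrete part of $\pi_1$.

For the second term of $p_1$, consider the signed measure whose density with respect to $\cN(0,t^2)$ is
\begin{equation}\label{contpart}
w(y)+w(0)\bigg\{\frac{\mu x}\omega\varphi_1(y)+\frac{\mu^2(x^2-\omega)}{2\omega^2}\varphi_2(y)\bigg\}.
\end{equation}
Multiplying $\cN(0,t^2)$ by $\exp(xz-x^2/2)$ gives $\Lambda(z)\cN(\omega z,\omega)$. Under $\cN(\omega z,\omega)$, the means of $x/\omega$ and $(x^2-\omega)/\omega^2$ are $z$ and $z^2$. So \eqref{contpart} reproduces $\Lambda(z)\cK_w(y,\mu z)$ exactly. Its total mass is $w+w(0)(1+t^2)\mu^2\varphi_2/2$, and its first moment is $w(0)(1+t^2)\mu\varphi_1$.

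Add \eqref{contpart} to the discrete part of $\pi_1$. Since $w(0)t^2=f_0\rho$, the measures for $\iota=0$ and $\iota=1$ then have the same total mass and first moment, namely
\begin{equation}\label{match}
b(y)+f_0(1+\rho)\mu^2\varphi_2(y)/2\qquad\text{and}\qquad f_0(1+\rho)\mu\varphi_1(y).
\end{equation}
For $|x|\le1$, the second term in \eqref{contpart} is at most $Ch\mu\ell^2b\le Ch^2b/\ell$ in absolute value. By \eqref{wbound}, the density lies in $[0,2w(y)]$ there. Discard the part with $|x|>1$, whose total variation and first absolute moment are $O(e^{-c\ell^2}b)$. Restore \eqref{match} by changing the three atoms. Since $\mu\ge1/n$, these changes are also $O(e^{-c\ell^2}b)$. This defines the nonnegative measure $\pi_1$.

\medskip\noindent{\sc Step 4 (The coupling).}
Let $(Y,\xi)$ have law $\pi_0(y,{\rm d}x)\,{\rm d}y$, which is a probability measure by \eqref{match}. By \eqref{atoms}, the difference $\pi_1(y,\cdot)-\pi_0(y,\cdot)$ is nonnegative away from zero. By \eqref{match}, it has mass zero and first moment zero. With $\delta_0$ the point mass at zero, it follows that
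\[
\delta_0+\frac{\pi_1(y,\cdot)-\pi_0(y,\cdot)}{\pi_0(y,\{0\})}
\]
is a centered probability measure on $[-1,1]$. Let it be the law of $\zeta$ given $(Y,\xi)=(y,0)$, and put $\zeta=0$ when $\xi\ne0$. Then $(Y,\xi+\zeta)$ has law $\pi_1(y,{\rm d}x)\,{\rm d}y$.

The conditional variance of $\zeta$ is at most $C\{\mu^2+w(y)/b(y)\}$. Together with \eqref{wbound}, this proves (a). All the laws involved are finite mixtures of atoms and of explicit bounded densities relative to uniform or normal laws. They can be sampled by rejection.

\medskip\noindent{\sc Step 5 (Total variation).}
Before embedding, $Q_{\iota,v}$ has density $q_\iota(y,v^\T x)\phi_d(x)$. It gives mass $O(e^{-c\ell^2})$ to $\{|v^\T x|>\ell\}$. On $|z|\le\ell$, Step 3 gives $p_\iota-q_\iota=d_1+d_2$, where
\[
\iint|d_1(y,z)|\phi_1(z)\,{\rm d}y\,{\rm d}z=O(e^{-c\ell^2}),\qquad|d_2|\le C\mu^3\ell^3b.
\]
Considering which of $|d_1|$ and $|d_2|$ is larger shows that
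\[
(p_\iota^{1/2}-q_\iota^{1/2})^2\le\min\{|p_\iota-q_\iota|,(p_\iota-q_\iota)^2/p_\iota\}\le2|d_1|+4d_2^2/p_\iota.
\]
Since $p_\iota\ge b/2$, the squared Hellinger distance is $O(\mu^6\ell^6+e^{-c\ell^2})$. This is $o(1/n)$ because $s\le n^{2/3}$. Embedding cannot increase the distance, and taking $n$-fold products proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $G=\cN(0,I)$, and let $\mathcal L(x)=\exp(a^\T x-\|a\|^2/2)$ be the density of $G_a^+$ with respect to $G$. Put $\epsilon=E_G\max(\mathcal L-2,0)$. Then $\epsilon\le G_a^+(\mathcal L>2)\le e^{-c\ell^2}$. Let $G_a^-$ have density $\max(2-\mathcal L,0)/(1+\epsilon)$ with respect to $G$. The total variation distance between $G$ and $(G_a^++G_a^-)/2$ is at most $\epsilon$.

To sample $G_a^-$, draw $x$ from $G$ and accept it with probability $\max\{1-\mathcal L(x)/2,0\}$. Each trial succeeds with probability at least $1/2$, so stopping after $n$ trials costs at most $2^{-n}$. \qed

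\begin{thebibliography}{99}\small

\bibitem[Barendse(2020)]{B2020} Barendse, S. (2020), Efficiently weighted estimation of tail and interquantile expectations, working paper.

\bibitem[Berthet and Rigollet(2013)]{BR2013} Berthet, Q. and Rigollet, P. (2013), Complexity theoretic lower bounds for sparse principal component detection, \emph{Conference on Learning Theory}.

\bibitem[Brennan and Bresler(2020)]{BB2020} Brennan, M. and Bresler, G. (2020), Reducibility and statistical-computational gaps from secret leakage, \emph{Conference on Learning Theory}; arXiv:2005.08099.

\bibitem[Brennan et al.(2018)]{BBH2018} Brennan, M., Bresler, G. and Huleihel, W. (2018), Reducibility and computational lower bounds for problems with planted sparse structure, \emph{Conference on Learning Theory}; arXiv:1806.07508.

\bibitem[Cai and Guo(2017)]{CG2017} Cai, T. T. and Guo, Z. (2017), Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity, \emph{Ann. Statist.} 45.

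\bibitem[Dimitriadis and Bayer(2019)]{DB2019} Dimitriadis, T. and Bayer, S. (2019), A joint quantile and expected shortfall regression framework, \emph{Electron. J. Stat.} 13.

\bibitem[Fissler and Ziegel(2016)]{FZ2016} Fissler, T. and Ziegel, J. F. (2016), Higher order elicitability and Osband's principle, \emph{Ann. Statist.} 44.

\bibitem[Gneiting(2011)]{G2011} Gneiting, T. (2011), Making and evaluating point forecasts, \emph{J. Amer. Statist. Assoc.} 106.

\bibitem[He et al.(2023)]{HTZ2023} He, X., Tan, K. M. and Zhou, W.-X. (2023), Robust estimation and inference for expected shortfall regression with many regressors, \emph{J. R. Stat. Soc. B} 85.

\bibitem[Ingster et al.(2010)]{ITV2010} Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), Detection boundary in sparse regression, \emph{Electron. J. Stat.} 4.

\bibitem[Kong and Valiant(2018)]{KV2018} Kong, W. and Valiant, G. (2018), Estimating learnability in the sublinear data regime, \emph{Advances in Neural Information Processing Systems}.

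\bibitem[Lin et al.(2024)]{Lin2024} Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024), When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

\bibitem[Liu et al.(2017)]{L2017} Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017), Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577.

\bibitem[Ma and Wu(2015)]{MW2015} Ma, Z. and Wu, Y. (2015), Computational barriers in minimax submatrix detection, \emph{Ann. Statist.} 43.

\bibitem[Rao et al.(2026)]{R2026} Rao, H., Weng, T., Jiang, Y. and Guo, X. (2026), Renewable high-dimensional expected shortfall regression, arXiv:2608.01115.

\bibitem[Robins et al.(2008)]{R2008} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008), Higher order influence functions and minimax estimation of nonlinear functionals, in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS.

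\bibitem[Robins et al.(2017)]{R2017} Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017), Minimax estimation of a functional on a structured high-dimensional model, \emph{Ann. Statist.} 45.

\bibitem[Tropp(2012)]{T2012} Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12.

\bibitem[Vershynin(2018)]{V2018} Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

\bibitem[Verzelen and Gassiat(2018)]{VG2018} Verzelen, N. and Gassiat, E. (2018), Adaptive estimation of high-dimensional signal-to-noise ratios, \emph{Bernoulli} 24.

\bibitem[Wang et al.(2026)]{W2026} Wang, Y., Peng, L., Yu, Y. and Lian, H. (2026), Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data, arXiv:2612.03673.

\bibitem[Xie and Huang(2026)]{XH2026} Xie, J. and Huang, D. (2026), Linear functional testing with general loadings in sparse regression: separation rates and computational barriers, arXiv:2605.21360.

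\bibitem[Zhang et al.(2025)]{ZHTZ} Zhang, S., He, X., Tan, K. M. and Zhou, W.-X. (2025), High-dimensional expected shortfall regression, \emph{J. Amer. Statist. Assoc.}; arXiv:2307.02695.

\bibitem[Zhang et al.(2026)]{ZLZ2026} Zhang, Y., Liu, L. and Zhang, Z. (2026), Higher-order debiased estimators for general treatment models, arXiv:2606.01706.

\end{thebibliography}
\end{document}
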